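# A Short Proof of the Equivalence of Metalevel Models and Metalevel MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent choosing what to compute can be described by a joint distribution of utilities and computational results, or by a Markov decision process whose utility estimates are coherent. The main theorem of Hay and Russell (2011) asserts that the two descriptions are equivalent. They argue one direction through the Bellman equations and give no argument for the other. We prove each direction with one telescoping product. The direction from models to MDPs holds as stated. The converse, read literally, is false, and we give a two-computation counterexample. It becomes true for bounded estimates once each use of an MDP action may observe a fresh random variable. We then show that this corrected converse holds exactly when the estimates are uniformly integrable.

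## Contents

1. Introduction
2. Metalevel decision problems
3. Equivalence of the two formulations
4. Unbounded estimates
5. Prospects for metareasoning

## 1 Introduction

Game players, planners and simulation-based controllers all spend computation before they act. Each computation takes time and may improve the final choice, so deciding what to compute is itself a decision problem. This view goes back to Matheson (1968), building on Howard (1966), and was developed for search by Russell and Wefald (1991).

Hay and Russell (2011) formalize the problem in two ways. A *metalevel probability model* treats computations as random variables that carry evidence about utilities. A *metalevel MDP* specifies only how the agent's estimates move. Their Theorem 1 says that every model has an MDP with the same states, computations and policy values, and conversely. For the first direction they check that the model's values solve the MDP's Bellman equations. The converse is asserted without proof.

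The forward construction has since become standard. Hay et al. (2012) adopt it as a definition, with bounded utilities and state-dependent sets of allowed computations. Their Theorem 4 states the resulting formula for values, and they claim no converse. Tuisov (2026) likewise uses the fact that the transcript of computations is Markov. Hay's thesis (2016) treats the framework at length; we have not been able to compare its proofs with ours, and there may be overlap.

A separate line of work asks which martingales are Bayesian beliefs. Its basic device is to reweight a transition by the ratio of posterior to prior. This is the splitting lemma of Aumann and Maschler (1995), used by Kamenica and Gentzkow (2011) and dynamically by Ely et al. (2015). It is also the $h$-transform of Doob (1957), which Campbell and Engelund (2026) use to represent martingale diffusions as posteriors. We borrow this device for the converse.

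Our results are as follows:

- **The forward direction is one identity.** A run has the same probability in both formulations. The observation is elementary, and we claim no novelty for the idea. It removes the Bellman calculation, with its case splits and time shifts. It also removes the need for a uniqueness argument, which the original proof omits (see Example 2).
- **The literal converse is false.** It must be corrected before it can be proved. Our correction uses the sense of "equivalent" that Hay and Russell themselves use for Bernoulli sampling.
- **For bounded estimates, the corrected converse is a second identity.** One hidden variable with $2k$ values, where $k$ is the number of object-level actions, serves all policies at once. No limit theorem is needed.
- **Boundedness can be replaced by a necessary and sufficient condition.** The corrected converse is therefore proved for every MDP for which it is true.

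Section 2 gives the definitions. Section 3 contains the two short proofs and the counterexamples. Section 4 treats unbounded estimates, and Section 5 discusses how the equivalence may be used.

## 2 Metalevel decision problems

We work in the discrete setting of the original theorem. Fix a cost $c>0$ per computation.

### 2.1 Metalevel probability models

**Definition 1.** A **metalevel probability model** $M$ consists of the following random variables on one probability space:

- integrable utilities $U=(U_1,\dots,U_k)$;
- a countable set $\mathcal E$ of computations, each with countably many possible results.

A **state** is a finite list $s=\langle E_1=e_1,\dots,E_n=e_n\rangle$ of computations and results whose event
$$A_s=\{E_1=e_1,\dots,E_n=e_n\}$$
has positive probability. Write $\mathcal S$ for the set of states, and put $u_i(s)=\mathbb E[U_i\mid A_s]$.

A **policy** is a map $\pi:\mathcal S\to\mathcal E\cup\{\bot\}$, where $\bot$ means stop. To start it at $s$, condition on $A_s$ and keep appending the result of the computation it selects. A **run** is a sequence of states $s=s_0,\dots,s_n$ visited in this way and ending with $\pi(s_n)=\bot$. Its **payoff** is
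$$-cn+\max_i u_i(s_n). \tag{1}$$
The value $V_M^\pi(s)$ is the expected payoff. As in the original theorem, policies are assumed to stop with probability one.

### 2.2 Metalevel MDPs

**Definition 2.** A **metalevel MDP** $M'$ has a countable state set $\mathcal S$, a countable action set $\mathcal E$, transition probabilities $T$, and estimates $u=(u_1,\dots,u_k):\mathcal S\to\mathbb R^k$. The estimates are **coherent**:
$$u(s)=\sum_{s'}T(s,a,s')\,u(s')\qquad(s\in\mathcal S,\ a\in\mathcal E),$$
with absolutely convergent sums. Each action in $\mathcal E$ earns $-c$. An additional action $\bot$ earns $\max_i u_i(s)$ and leads to a terminal state $\bot$.

The rewards along a run add up to (1), so $V_{M'}^\pi(s)$ is again the expected payoff.

## 3 Equivalence of the two formulations

### 3.1 From models to MDPs

**Theorem 1.** *For every metalevel probability model $M$, with states $\mathcal S$ and computations $\mathcal E$, there is a metalevel MDP $M'$ with states $\mathcal S\cup\{\bot\}$ and actions $\mathcal E\cup\{\bot\}$ such that $V_M^\pi(s)=V_{M'}^\pi(s)$ for all policies $\pi$ and all $s\in\mathcal S$.*

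*Proof.* Keep the model's $u$. Put $T(s,E,s')=P(A_{s'})/P(A_s)$ if $s'$ extends $s$ by a result of $E$, and $0$ otherwise. These events $A_{s'}$ partition $A_s$ up to a null set. Hence $T$ sums to one, and coherence is the law of total expectation.

Given $A_{s_0}$, the model follows a run $s_0,\dots,s_n$ of $\pi$ exactly when $A_{s_n}$ occurs. The run therefore has probability
$$\frac{P(A_{s_n})}{P(A_{s_0})}=\prod_{t<n}T(s_t,\pi(s_t),s_{t+1}), \tag{2}$$
which is its probability in $M'$. It pays (1) in both. $\square$

The proof gives equality of the whole payoff distribution, so it also covers policies of infinite expected cost.

### 3.2 The meaning of the converse

Read literally, the converse asks for a model with the same states and computations as a given MDP. This can fail even when the MDP's states are already lists of results.

**Example 1.** Let $E$ be a fair sign $\pm1$ and let $F$ be the constant $0$. Take the states and transitions that Theorem 1 assigns to these two computations. Let $u_1(s)$ be the first result listed in $s$, with $u_1(\langle\rangle)=0$, and let $u_2=-u_1$. These estimates are coherent, since their first move has mean zero and they never move again.

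Stopping is worth $1$ at $\langle E=1,F=0\rangle$ and $0$ at $\langle F=0,E=1\rangle$. In any probability model these two states describe the same event, so stopping has the same value at both. The literal converse is therefore false.

Changing the set of computations is not enough to preserve optimal values. For $c<1$, the optimal value of this MDP is $1-c$ initially and $0$ after $F$. If every computation of a model is always available, its optimal value cannot fall on average after a computation, because the agent can ignore the result and proceed as before. Availability must therefore depend on the state, as it does in Hay et al. (2012).

The right reading is suggested by Section 4.1 of Hay and Russell (2011). There the MDP action "sample action $j$" observes a different random variable each time it is used. We now make this precise.

Fix a starting state $o$ of an MDP. A **path** is a sequence $h=(s_0,a_1,s_1,\dots,a_n,s_n)$ with $s_0=o$ and positive weight
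$$T(h)=\prod_{t=1}^n T(s_{t-1},a_t,s_t).$$
We write $o$ for the path of length zero and $has'$ for a one-step extension of $h$. We write $u(h)$ and $T(h,a,s')$ for the values at the last state of $h$. A function $f$ on paths is **coherent** if $f=T_af$ for all $a$, where
$$T_af(h)=\sum_{s'}T(h,a,s')f(has').$$

**Definition 3.** A model $M$ **realizes** $M'$ from $o$ if it has a computation $X_{h,a}$ for each path $h$ and action $a$, with results labelled by states, such that
$$P(A_h)=T(h),\qquad \mathbb E[U\mid A_h]=u(h)\qquad\text{for every path }h. \tag{3}$$
Here $A_o$ is the sure event and $A_{has'}=A_h\cap\{X_{h,a}=s'\}$.

The $X_{h,a}$ need not be distinct. In particular, a model realizes the MDP built from it in Theorem 1.

In a realization, each path $h$ is a state of the model. The computations allowed there are the $X_{h,a}$, and performing $X_{h,a}$ represents taking action $a$. The allowed policies of $M$ are thus exactly the policies of $M'$, including those that depend on the whole path.

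By (3), the estimates agree and $P(A_{has'})/P(A_h)=T(h,a,s')$. So (2) applies, and corresponding policies have the same payoff distribution. In particular,
$$V_M^\pi(h)=V_{M'}^\pi(s) \tag{4}$$
for every policy $\pi:\mathcal S\to\mathcal E\cup\{\bot\}$ of $M'$ and every path $h$ ending at $s$.

### 3.3 From MDPs to models

**Theorem 2.** *Every metalevel MDP with bounded estimates is realized, from any state $o$, by a metalevel probability model. In particular, (4) holds.*

*Proof.* Choose $B$ with $|u_i|<B$ for all $i$, and let $\mathbf e_i$ be the $i$th unit vector. For each of the $2k$ indices $j=(i,\pm)$, put
$$p_j=\frac{B\pm u_i}{2kB},\qquad v_j=\pm kB\,\mathbf e_i.$$
The $p_j$ are positive and coherent, and
$$\sum_jp_j=1,\qquad \sum_jp_jv_j=u. \tag{5}$$
Draw a hidden index $J$ with $P(J=j)=p_j(o)$, and set $U=v_J$. Given $J=j$, draw the computations independently with
$$P(X_{h,a}=s'\mid J=j)=T(h,a,s')\,\frac{p_j(has')}{p_j(h)}.$$
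These probabilities sum to one by coherence. Along a path the ratios cancel, leaving
$$P(J=j,\ A_h)=T(h)\,p_j(h). \tag{6}$$
Sum (6) over $j$, first as it stands and then multiplied by $v_j$. By (5), this gives the two equations in (3). $\square$

One model can also cover all starting states. Draw $o$ from a distribution of full support, reveal it by a compulsory first computation, and continue with the model for $o$.

Some restriction on the estimates is necessary.

**Example 2.** Take $k=1$, states $0,1,2,4,\dots$, and $u(s)=s$. A single action sends $s$ to $2s$ or to $0$ on the toss of a fair coin, so $u$ is coherent. Let $\pi$ continue until it reaches $0$, which it does with probability one. From state $1$, its terminal reward is $0$, whereas stopping at once earns $1$. In a model, however, the final state $S$ of any policy satisfies
$$\mathbb E\max_i\mathbb E[U_i\mid S]\ \ge\ \max_i\mathbb E U_i.$$
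So no model realizes this MDP from state $1$.

The example also shows why we avoided the Bellman equations. For every real $\lambda$, the function $V^\pi(s)+\lambda s$ solves the Bellman equations of $\pi$. Solving them does not by itself identify the value function of a metalevel MDP.

## 4 Unbounded estimates

This section determines exactly which MDPs can be realized. It keeps the construction of Theorem 2 and changes only the choice of $p_j$ and $v_j$. The decomposition adapts the quasi-bounded harmonic functions of Parreau (1951), and their description by truncation in Arsove and Leutwiler (1974), to the case of several actions.

### 4.1 Uniform integrability

For a function $f\ge0$ on paths, let $f^*$ be the pointwise infimum of all $[0,\infty]$-valued $g$ satisfying $g\ge f$ and $g\ge T_ag$ for every $a$. Then $f^*$ satisfies these inequalities too, since each such $g$ has $g\ge T_ag\ge T_af^*$.

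Put $\|f\|=f^*(o)$. This is monotone in $f$, and $\|f\|\le g(o)$ for every coherent $g\ge f$. The function $f^*$ is a controlled version of the envelope of Snell (1952): one can think of $\|f\|$ as the best expected final value of $f$ when computation is free.

**Definition 4.** The estimates are **uniformly integrable from $o$** if $\|(|u_i|-x)^+\|\to0$ as $x\to\infty$, for each $i$.

**Lemma 1.** *If $0\le f\le g$ and $g$ is finite and coherent, there is a coherent $w$ with $f\le w\le g$ and $w(o)=\|f\|$.*

*Proof.* Set $w(o)=f^*(o)$ and work outwards, maintaining $f^*\le w\le g$. Given $w(h)$ and an action $a$, we have
$$T_af^*(h)\le w(h)\le T_ag(h).$$
So $w(h)=T_a\big(\lambda f^*+(1-\lambda)g\big)(h)$ for some $\lambda\in[0,1]$. Set $w=\lambda f^*+(1-\lambda)g$ on the paths $has'$. Every path other than $o$ arises from just one pair $(h,a)$, so these assignments do not conflict. $\square$

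### 4.2 The exact converse

**Theorem 3.** *A metalevel MDP is realized from $o$ by some metalevel probability model if and only if its estimates are uniformly integrable from $o$.*

*Proof.* In a realization, the function $h\mapsto\mathbb E[(|U_i|-x)^+\mid A_h]$ is coherent. By Jensen's inequality it dominates $(|u_i|-x)^+$. Hence
$$\|(|u_i|-x)^+\|\le\mathbb E(|U_i|-x)^+\to0.$$

Conversely, assume uniform integrability. Every coherent $q\ge0$ satisfies
$$T(h)\,q(h)\le q(o). \tag{7}$$
Call a function *quasi-bounded* if it is finite at $o$ and is a countable sum of bounded nonnegative coherent functions. It is then finite everywhere by (7), and coherent by summation. We show that each $u_i$ is a difference of two quasi-bounded functions.

Choose $0=x_0<x_1<\cdots\to\infty$ with $\|(|u_i|-x_n)^+\|\le2^{-n}$ for $n\ge1$. The layers
$$f_n=\min\{(|u_i|-x_n)^+,\ x_{n+1}-x_n\}\qquad(n\ge0)$$
sum to $|u_i|$. Lemma 1 gives coherent $b_n$ with $f_n\le b_n\le x_{n+1}-x_n$, and with $b_n(o)\le2^{-n}$ for $n\ge1$. Thus $b=\sum_nb_n$ is quasi-bounded and $b\ge|u_i|$.

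Put $g_0=b+u_i$, which is coherent and lies between $0$ and $2b$. For $n\ge1$, Lemma 1 successively gives coherent $g_n$ with
$$(g_{n-1}-2x_n)^+\le g_n\le g_{n-1},\qquad g_n(o)=\|(g_{n-1}-2x_n)^+\|.$$
Since $g_{n-1}\le2b$ and $\sum_{m<n}b_m\le x_n$, we have $(g_{n-1}-2x_n)^+\le2\sum_{m\ge n}b_m$. The right side is coherent, so
$$g_n(o)\le2\sum_{m\ge n}b_m(o)\to0.$$
By (7), $g_n\to0$ pointwise. Therefore $g_0=\sum_{n\ge1}(g_{n-1}-g_n)$, and the $n$th term is coherent with values in $[0,2x_n]$. So $g_0$ is quasi-bounded, and $u_i=g_0-b$ as required.

Collecting the terms for all $i$ gives $u=\sum_{j\ge1}q_jd_j$. Here each $d_j$ is one of the vectors $\pm\mathbf e_i$, each $q_j$ is coherent with $0\le q_j\le B_j$ for some constant $B_j>0$, and $\sum_jq_j(o)<\infty$. Put
$$p_j=\frac{q_j}{2^jB_j},\quad v_j=2^jB_jd_j\quad(j\ge1),\qquad p_0=1-\sum_{j\ge1}p_j,\quad v_0=0.$$
These $p_j$ are nonnegative and coherent, and (5) holds.

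Now apply the construction of Theorem 2. If $p_j(h)=0$, give $X_{h,a}$ any distribution conditional on $J=j$. Coherence forces $p_j$ to vanish on all extensions of $h$, so (6) holds there with both sides zero. Finally, $\mathbb E|U|=\sum_jq_j(o)<\infty$, so $U$ is integrable and summing (6) gives (3). $\square$

## 5 Prospects for metareasoning

Theorem 1 lets results about policy values in metalevel MDPs be applied to probability models without qualification. Going the other way requires two precautions:

- *Availability.* The model must restrict which computations are allowed in each state. An argument that reorders computations, or returns to one that was skipped, need not be valid in a metalevel MDP (Example 1).
- *Integrability.* Coherence constrains one step at a time and does not by itself make the estimates posterior means (Example 2). Theorem 3 gives the missing condition.

For win-or-lose games the estimates lie in $[0,1]$, so the second condition is automatic. Any coherent discrete description of how tree search changes those estimates then has a Bayesian interpretation, by Theorem 2. Continuous results, as in the normal sampling model, lie outside the discrete statement and are not treated here.
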